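\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\PP{\mathbb P}\def\R{\mathbb R}
\def\sX{\mathsf X}\def\cB{\mathcal B}\def\1{\mathbf 1}
\def\bdelta{\boldsymbol\delta}\def\bsigma{\boldsymbol\sigma}
\def\deq{\triangleq}\def\trn{{\mathsf T}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Concentration of Measure without Bounded Martingale Differences:
Wasserstein Matrices in Mean Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
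\maketitle

\begin{abstract}
A Wasserstein matrix bounds, in the worst case, how far one coordinate can move a
conditional expectation. The martingale method turns such a bound into Gaussian
concentration. We ask whether a bound in mean square would suffice. It does not if
it is assumed along only one order of the coordinates. We prove that it does if a
single matrix works for every order. If that matrix has operator norm at most $K$,
where $K\ge2$, and the coordinates take finitely many values, then McDiarmid's
inequality holds up to a factor $K^{O(K)}$ in the exponent. The factor does not
depend on the dimension, the alphabet sizes, or the smallest marginal probability.
In particular, dimension-free Gaussian concentration holds when all conditional
laws have connected support and the matrix of pairwise conditional maximal
correlations has norm at most $r<1$. For positive measures, this is weaker than
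Dobrushin's uniqueness condition. It also covers random flags of subspaces, where
neither worst-case Wasserstein matrices nor approximate tensorization of entropy
give a dimension-free bound.
\end{abstract}

\section{Introduction}

To prove that a function of dependent random variables is concentrated, one has to
say in what sense the dependence is weak. Variance bounds usually follow from
hypotheses in mean square, such as bounds on correlations or on a spectral gap.
Gaussian tail bounds are usually derived from worst-case hypotheses, which limit the
effect of every value of a coordinate, however unlikely. There is a reason for this
division: a spectral gap by itself yields only exponential tails \cite{BL}.

The worst-case theory goes back to Marton's work on contracting Markov chains
\cite{Marton96}. It includes the inequalities obtained from couplings and mixing
coefficients \cite{CCKR,KRam} and those obtained from Dobrushin's condition
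\cite{Kulske,Chatterjee,Wu,Paulin}. Kontorovich and Raginsky \cite{KR} unified much
of it by means of F\"ollmer's Wasserstein matrices \cite{F79}. They bound the range
of each martingale difference by a linear combination of the local oscillations of
the function, and then apply the Azuma--Hoeffding inequality.

On the mean-square side, Peyre \cite{Peyre} and Leake and Oveis Gharan \cite{LOG}
derived spectral gaps from pairwise conditional correlations. For high-dimensional
expanders, Dikstein and Hopkins \cite{DH} obtained exponential concentration of
Lipschitz functions in the trickling-down regime, and Gaussian bounds for averages
of local functions under stronger expansion. Spectral information can also be
upgraded to tensorization of entropy, and hence to Gaussian tails, under additional
conditions on the marginals; see \cite{CLV,BCCPSV} and the recent preprints
\cite{P1,P2}. The smallest conditional probability enters Marton's tensorization
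theorem \cite{Marton15} in a similar way.

This paper asks what remains of the theorem of \cite{KR} when \emph{both sides of
the inequality defining a Wasserstein matrix are measured in $L^2$}. With a fixed
order of the coordinates, as in \cite{KR}, Gaussian concentration is lost
(Proposition~\ref{prop:oneorder}). Our main result, Theorem~\ref{thm:main}, is that
it is restored when the same matrix works for all orders. The theorem applies to
products of finite sets of any size. Its constant is $K^{O(K)}$, where $K\ge2$ bounds
the operator norm of the matrix, and $K$ need not be small. As a consequence, for
measures whose conditional laws have connected support, the pairwise condition that
gives a spectral gap in \cite{LOG} gives Gaussian concentration as well. Where a
worst-case bound such as Chatterjee's \cite{Chatterjee} applies, its constant is much
better than ours. The gain is in the class of measures covered.

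Under our hypothesis a martingale difference can be as large as the dimension, so
we do not try to bound its exponential moments. Instead, we remove coordinates from
an extremal function at random, and charge the effect of their rare values to
relative entropy. The Herbst identity \cite[Chap.~6]{BLM} pays this charge.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation and
introduces mean-square Wasserstein matrices. Section~\ref{sec:var} contains a
covariance estimate, a bound for counts of rare events, and the counterexample for a
single order. The main theorem is proved in Section~\ref{sec:thin} and applied in
Section~\ref{sec:action}. Section~\ref{sec:open} lists some open questions.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Product spaces and pinnings}

Let $T$ be a finite index set, and let $\sX=\prod_{i\in T}\sX_i$ be a product of
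\emph{finite} sets. We write $x^B=(x_i)_{i\in B}$ for $B\subseteq T$, and $X$ for a
random element of $\sX$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a
vector or the operator norm of a matrix, and $\preceq$ is the entrywise order. For
$d\in\R^T$, the vector $d_B$ agrees with $d$ on $B$ and vanishes elsewhere.

A \emph{pinning} of a probability measure $\mu$ on $\sX$ is a conditional law
$\mu(\cdot\,|X^J=x^J)$, where $J\subseteq T$ may be empty and $\mu(X^J=x^J)>0$. We
regard it as a measure on $\sX$. A measure is \emph{connected} if any two points of
its support can be joined within the support by changing one coordinate at a time.

The \emph{local oscillation} $\delta_j(f)$ of $f:\sX\to\R$ is the maximum of
$|f(x)-f(z)|$ over $x,z\in\sX$ that differ only in coordinate $j$. Its mean-square
counterpart under a measure $\pi$ is
\[
 \sigma^\pi_j(f)\deq\big\|f-\E_\pi[f|X^{T\setminus\{j\}}]\big\|_{L^2(\pi)}.
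\]
We collect these numbers in vectors $\bdelta(f)$ and $\bsigma^\pi(f)$. Writing $\sd$
for the standard deviation, we have
\begin{equation}\label{eq:sigma}
 \sigma_j^\pi(f)\le\min\{\delta_j(f)/2,\ \sd_\pi(f)\}.
\end{equation}
The measure $\pi$ is connected if and only if $\bsigma^\pi(f)=0$ forces $f$ to be
$\pi$-a.s.\ constant.

\subsection{Maximal correlation}

The \emph{maximal correlation} of two finitely valued random variables is
\[
 \corr(Y,Z)\deq\max\big\{\sd(\E[g(Y)|Z]):\ \sd(g(Y))\le1\big\}.
\]
If $p$ is their joint law, this is the second singular value of the matrix with
entries $p(y,z)/\sqrt{p(y)p(z)}$, taken to be zero if either variable is constant.
In particular, it is symmetric in $Y$ and $Z$.

The \emph{correlation matrix} $R^\pi$ of a measure $\pi$ on $\sX$ has zero diagonal.
For $i\ne j$, the entry $R^\pi_{ij}$ is the largest value of $\corr(X_i,X_j)$ under a
pinning of $\pi$ that fixes all the other coordinates.

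\subsection{Mean-square Wasserstein matrices}

For the trivial metrics, the matrix $\Gamma$ of \cite[Sect.~4]{KR} has the following
property. If $\pi$ is a pinning of the coordinates that precede $i$, then the range
of $\E_\pi[f|X_i]$ has length at most $(\Gamma\bdelta(f))_i$. The Azuma--Hoeffding
inequality then gives
\[
 \log\E_\mu e^{f-\E_\mu f}\le\|\Gamma\bdelta(f)\|^2/8.
\]
Here is the $L^2$ version of this property, imposed for all orders at once.

\begin{definition}
A nonnegative matrix $\Gamma$ is a \emph{mean-square Wasserstein matrix} for $\mu$ if
\begin{equation}\label{eq:msw}
 \sd_\pi\big(\E_\pi[f|X_i]\big)\le\sum_{j\in T}\Gamma_{ij}\,\sigma_j^\pi(f)
\end{equation}
for every pinning $\pi$ of $\mu$, every $i\in T$, and every $f:\sX\to\R$.
\end{definition}

\begin{proposition}\label{prop:blocks}
Let $\Gamma$ be a mean-square Wasserstein matrix for $\mu$, put
$G\deq(\Gamma+\Gamma^\trn)/2$, and let $\pi$ be a pinning of $\mu$. Then $\pi$ is
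connected. Moreover, for all $f$ and all disjoint $B,B'\subseteq T$,
\begin{align}
 \Var_\pi\big(\E_\pi[f|X^B]\big)&\le\sum_{i\in B}\big(\Gamma\bsigma^\pi(f)\big)_i^2,
 \label{eq:blockvar}\\
 \corr_\pi(X^B,X^{B'})&\le G(B,B')\deq\sum_{i\in B,\,j\in B'}G_{ij}.
 \label{eq:blockcorr}
\end{align}
\end{proposition}

\begin{proof}
Reveal the coordinates in $B$ one at a time, and let $\pi'$ be the random pinning
reached just before $i$ is revealed. By \eqref{eq:msw}, the martingale difference at
this step has conditional $L^2$ norm at most $\sum_j\Gamma_{ij}\sigma^{\pi'}_j(f)$.
The expectation of $\sigma_j^{\pi'}(f)^2$ is zero if $j$ has already been revealed,
and is $\sigma_j^\pi(f)^2$ otherwise. Minkowski's inequality and orthogonality of
martingale differences give \eqref{eq:blockvar}. The case $B=T$ shows that $\pi$ is
connected.

If $f$ depends only on $x^{B'}$ and $\sd_\pi(f)\le1$, then
$\sigma_j^\pi(f)\le\1\{j\in B'\}$ by \eqref{eq:sigma}. Hence \eqref{eq:blockvar}
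gives $\corr_\pi(X^B,X^{B'})\le\sum_{i\in B,\,j\in B'}\Gamma_{ij}$. Exchanging $B$
and $B'$ and averaging, we obtain \eqref{eq:blockcorr}.
\end{proof}

\subsection{Relative entropy}

We write $D(\nu\|\pi)$ for the relative entropy and
$\psi(\pi,f)\deq\log\E_\pi e^{f-\E_\pi f}$. We need the variational inequality
\begin{equation}\label{eq:gibbs}
 \E_\nu g\le D(\nu\|\pi)+\log\E_\pi e^g
\end{equation}
and the Herbst identity: if $\nu$ is proportional to $e^f\pi$, then
\begin{equation}\label{eq:herbst}
 \frac{\mathrm d}{\mathrm du}\Big|_{u=0}e^{-u}\psi(\pi,e^uf)=D(\nu\|\pi).
\end{equation}

\section{Variance bounds and their limitations}\label{sec:var}

We begin with a covariance estimate in terms of the correlation matrix. It is an
$L^2$ analogue of F\"ollmer's estimate \cite{F82} and a discrete analogue of Menz's
\cite{Menz}. For $f=g$ it is essentially Kassabov's theorem on arrangements of
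subspaces \cite{Kassabov}; see also \cite{Peyre,LOG}. We include the short proof and
claim no novelty for it.

\begin{proposition}\label{prop:cov}
Let $\pi$ be connected, and let $R\succeq R^\pi$ be a symmetric matrix with
$\|R\|<1$. Then, for all $f,g:\sX\to\R$,
\[
 |\Cov_\pi(f,g)|\le\bsigma^\pi(g)^\trn(I-R)^{-1}\bsigma^\pi(f).
\]
\end{proposition}

\begin{proof}
We work in $L^2(\pi)$. Let $P_j$ be the conditional expectation given
$X^{T\setminus\{j\}}$, and let $Q_j=I-P_j$. We first claim that, for $j\ne k$ and
all $h$,
\begin{equation}\label{eq:twosite}
 \langle Q_jh,Q_kh\rangle\ge-R_{jk}\|Q_jh\|_2\|Q_kh\|_2 .
\end{equation}
Condition on the other coordinates. On centered functions of $(X_j,X_k)$, the
projections $P_j,P_k$ satisfy $\|P_jP_k\|\le R_{jk}$. By Jordan's lemma on two
projections, this space is an orthogonal sum of invariant lines, and of invariant
planes on which both projections have rank one. On a line, the left side of
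\eqref{eq:twosite} is nonnegative. On a plane, the ranges of $Q_j,Q_k$ make the same
angle as those of $P_j,P_k$, and its cosine is at most $R_{jk}$. Summing over the
subspaces and averaging over the other coordinates, we get \eqref{eq:twosite} from
the Cauchy--Schwarz inequality.

Since $\pi$ is connected, the kernel of $\sum_kQ_k$ consists of the constants. So
there is an $h$ with $\sum_kQ_kh=f-\E_\pi f$. Put $u_j=\|Q_jh\|_2$. Taking the inner
product with $Q_jh$ and using \eqref{eq:twosite}, we find
\[
 u_j^2-u_j(Ru)_j\le\langle Q_jh,Q_jf\rangle\le u_j\sigma_j^\pi(f).
\]
Thus $u\preceq\bsigma^\pi(f)+Ru$, and iteration gives
$u\preceq(I-R)^{-1}\bsigma^\pi(f)$. Finally,
\[
 |\Cov_\pi(f,g)|=\Big|\sum_j\langle Q_jh,Q_jg\rangle\Big|
 \le\sum_ju_j\sigma_j^\pi(g).\qedhere
\]
\end{proof}

For sums of functions of single coordinates, this variance bound can be integrated,
because tilting by such a sum has a limited effect on the correlation matrix.

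\begin{lemma}\label{lem:rare}
Let $\pi$ be connected, with $\|R^\pi\|\le1/300$. Let $N=\sum_j\1_{E_j}$, where the
event $E_j$ depends only on $X_j$. Then $\log\E_\pi e^{4N}\le600\,\E_\pi N$.
\end{lemma}

\begin{proof}
For $0\le s\le4$, let $\pi_s$ be proportional to $e^{sN}\pi$. It has the same support
as $\pi$. Pin all but two coordinates, and call these $Y$ and $Z$. Their law under
$\pi_s$ is proportional to $p(y,z)a(y)b(z)$, where $p$ is their law under $\pi$ and
$1\le a,b\le e^s$. The tilt therefore multiplies the matrix
$p(y,z)/\sqrt{p(y)p(z)}$ on the left and on the right by diagonal matrices, with
entries
\[
 \sqrt{a(y)/\E_p[b(Z)|Y=y]}\qquad\text{and}\qquad\sqrt{b(z)/\E_p[a(Y)|Z=z]}.
\]
Both have norm at most $e^{s/2}$, so the second singular value grows by a factor of
at most $e^s$. Hence $\|R^{\pi_s}\|\le e^4/300<1/5$. By Proposition~\ref{prop:cov},
\[
 \frac{\mathrm d}{\mathrm ds}\E_{\pi_s}N=\Var_{\pi_s}(N)
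 \le\frac54\sum_j\sigma_j^{\pi_s}(\1_{E_j})^2\le\frac54\,\E_{\pi_s}N .
\]
So $\E_{\pi_s}N\le e^5\E_\pi N\le150\,\E_\pi N$. It remains to note that
$\log\E_\pi e^{4N}=\int_0^4\E_{\pi_s}N\,\mathrm ds$.
\end{proof}

\subsection{One order is not enough}

The theorem of \cite{KR} uses a single order of the coordinates. Its literal
mean-square analogue is false.

\begin{proposition}\label{prop:oneorder}
For each $m\ge1$, let $n=4m^2$ and $T=\{0,\dots,n\}$. There are a measure $\mu$, a
nonnegative matrix $\Gamma$ with $\|\Gamma\|\le16$, and a function $f_*$ such that:
\begin{enumerate}
\item[(a)] inequality \eqref{eq:msw} holds for every $i$, every pinning of the
coordinates $0,\dots,i-1$, and every $f$;
\item[(b)] $\|\bdelta(f_*)\|=4$, but $\psi(\mu,f_*)\ge m-3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X_0$ take the value $k\in\{0,\dots,m\}$ with probability $p_k$ proportional to
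$2^{-k}$. Given $X_0=k$, let $X_1,\dots,X_n$ be independent signs with mean
$k/\sqrt n\le1/2$, and denote their law by $\pi_k$.

Take $f_*=m^{-1}\sum_{j\ge1}x_j$. Then $\|\bdelta(f_*)\|=4$, $\E_\mu f_*\le2$, and
$\E_{\pi_m}f_*=2m$. Jensen's inequality gives
$\psi(\mu,f_*)\ge\log p_m+2m-2\ge m-3$, which proves (b).

For $i\ge1$, the pinnings in (a) are product measures, so we can take the $i$th row
of $\Gamma$ from the identity matrix. To treat $i=0$, fix $f$ and put
\[
 h=f-\E_\mu[f|X_1,\dots,X_n],\quad f_k=f(k,\cdot),\quad h_k=h(k,\cdot),\quad
 g(k)=\E_{\pi_k}f_k .
\]
Under $\pi_k$, the density $w_k=\mathrm d\pi_{k+1}/\mathrm d\pi_k$ is a product of $n$
independent factors with mean one and variance at most $4/(3n)$. Hence
$\|w_k\|_{L^2(\pi_k)}\le2$ and $\sigma_j^{\pi_k}(w_k)\le3/\sqrt n$. Since
$f_{k+1}-f_k=h_{k+1}-h_k$,
\[
 g(k+1)-g(k)=\E_{\pi_{k+1}}h_{k+1}-\E_{\pi_k}[w_kh_k]+\Cov_{\pi_k}(f_k,w_k).
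\]
We bound the covariance by Proposition~\ref{prop:cov} with $R=0$, and the other two
terms by the Cauchy--Schwarz inequality. Minkowski's inequality then gives
\[
 V\deq\Big(\sum_{k<m}p_k\big(g(k+1)-g(k)\big)^2\Big)^{1/2}
 \le4\sigma_0^\mu(f)+\frac3{\sqrt n}\sum_{j\ge1}\sigma_j^\mu(f).
\]
Write $g(k)-g(0)=\sum_{l=1}^k\big(g(k-l+1)-g(k-l)\big)$ and use
$p_k=2^{-l}p_{k-l}$. This yields $\sd(g(X_0))\le\sum_{l\ge1}2^{-l/2}V\le3V$. So we
may take $\Gamma_{00}=12$ and $\Gamma_{0j}=9/\sqrt n$ for $j\ge1$. This row has norm
$15$, and therefore $\|\Gamma\|\le16$.
\end{proof}

\section{The abstract thinning method}\label{sec:thin}

We now show that \eqref{eq:msw}, when it holds for all pinnings, does imply Gaussian
concentration.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following property. Let $\mu$ be a
probability measure on a product $\sX$ of finite sets. Suppose that $\mu$ has a
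mean-square Wasserstein matrix $\Gamma$ with $\|\Gamma\|\le K$, where $K\ge2$. Then
every $f:\sX\to\R$ satisfies
\begin{equation}\label{eq:main}
 \log\E_\mu e^{f-\E_\mu f}\le K^{cK}\|\bdelta(f)\|^2 .
\end{equation}
Consequently, for all $t>0$,
\begin{equation}\label{eq:tail}
 \PP_\mu\big\{|f(X)-\E_\mu f|\ge t\big\}
 \le2\exp\Big(-\frac{t^2}{4K^{cK}\|\bdelta(f)\|^2}\Big).
\end{equation}
\end{theorem}

For the rest of this section we fix $\mu$, $\Gamma$ and $K$, and we put
$G=(\Gamma+\Gamma^\trn)/2$. For $d\in[0,\infty)^T$, define
\[
 F(d)\deq\max\big\{\psi(\pi,f):\ \pi\text{ a pinning of }\mu,\
 \bdelta(f)\preceq d\big\},
 \qquad A\deq\sup_{d\ne0}\frac{F(d)}{\|d\|^2}.
\]
The maximum is attained, since there are finitely many pinnings and the admissible
functions form a compact set modulo constants. We call a maximizing pair $(\pi,f)$
\emph{extremal for $d$}. Hoeffding's lemma gives $F(d)\le(\sum_id_i)^2/8$, so
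$A\le|T|/8$ is finite. We will bound $A$ by a fraction of itself plus a function of
$K$.

There are two ways to make a function independent of a block $B$ of coordinates. The
first is to minimize over the block. If $\bdelta(f)\preceq d$ and
$\tilde f=\min_{x^B}f$, then $\bdelta(\tilde f)\preceq d_{T\setminus B}$ and
$0\le f-\tilde f\le\sum_{i\in B}d_i$. Therefore
\begin{equation}\label{eq:drop}
 F(d)-F(d_{T\setminus B})\le\sum_{i\in B}d_i .
\end{equation}
The second is to pin the block. Since $F$ is a maximum over pinnings, we are free to
avoid the values of $X^B$ that raise the conditional mean too much. The next lemma
combines the two.

\begin{lemma}\label{lem:remove}
Let $(\pi,f)$ be extremal for $d$, let $\nu$ be proportional to $e^f\pi$, and suppose
that $\sum_{i\in B}d_i\le1$. Put $\varphi_B\deq\E_\pi[f|X^B]-\E_\pi f$. Then
\[
 F(d)-F(d_{T\setminus B})\le2\,\nu(\varphi_B>1)+\E_\pi\varphi_B^2 .
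\]
\end{lemma}

\begin{proof}
Denote the left side by $\ell$, and let $q=\nu(\varphi_B>1)$. If $q\ge1/2$, the claim
follows from \eqref{eq:drop}. So let $q<1/2$.

For each value $a$ of $X^B$ with positive probability, $\pi^a=\pi(\cdot\,|X^B=a)$ is
a pinning of $\mu$. Substituting $x^B=a$ in $f$ does not change $f$ on the support of
$\pi^a$, so $\psi(\pi^a,f)\le F(d_{T\setminus B})$. Hence
\[
 \frac{\nu(X^B=a)}{\pi(X^B=a)}
 =\exp\big(\psi(\pi^a,f)+\varphi_B(a)-\psi(\pi,f)\big)\le e^{\varphi_B(a)-\ell}.
\]
Multiply by $\pi(X^B=a)$ and sum over those $a$ with $\varphi_B(a)\le1$. We have
$e^x\1\{x\le1\}\le1+x+x^2$ for all real $x$, and $\E_\pi\varphi_B=0$. Therefore
\[
 1-q\le e^{-\ell}\big(1+\E_\pi\varphi_B^2\big).
\]
Taking logarithms and using $-\log(1-q)\le2q$ finishes the proof.
\end{proof}

To sum this estimate over many blocks, we use Lemma~\ref{lem:rare}. Call a family
$\cB$ of pairwise disjoint subsets of $T$ \emph{decorrelated} if
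\begin{equation}\label{eq:decor}
 \big\|\big(G(B,B')\1\{B\ne B'\}\big)_{B,B'\in\cB}\big\|\le\frac1{300}.
\end{equation}
Under any pinning $\pi$, the law of the vector $(X^B)_{B\in\cB}$ is connected,
because $\pi$ is. Conditioning on all but two entries of this vector produces another
pinning of $\mu$. So, by \eqref{eq:blockcorr}, its correlation matrix is dominated by
the matrix in \eqref{eq:decor}. Thus Lemma~\ref{lem:rare} applies to a decorrelated
family. Together with \eqref{eq:gibbs}, it gives
\begin{equation}\label{eq:count}
 \sum_{B\in\cB}\nu(E_B)\le\frac14D(\nu\|\pi)+150\sum_{B\in\cB}\pi(E_B)
\end{equation}
for every probability measure $\nu$ and all events $E_B$ depending only on $X^B$.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\cB$ be a family of pairwise disjoint blocks that can be partitioned into $M$
decorrelated families. Let $\Lambda\ge1$ and $d\in[0,\infty)^T$ satisfy
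$\Lambda\sum_{i\in B}d_i\le1$ for all $B\in\cB$. Obtain $S$ from $T$ by deleting each
block of $\cB$ independently with probability $1-\Lambda^{-2/M}$. Then
\[
 F(d)\le\Lambda^{-1}\E F(\Lambda d_S)+152K^2\Lambda\|d\|^2 .
\]
\end{lemma}

\begin{proof}
Let $0\preceq d'\preceq\Lambda d$, let $(\pi,f)$ be extremal for $d'$, and define
$\nu$ and $\varphi_B$ as in Lemma~\ref{lem:remove}. The blocks are disjoint, so
\eqref{eq:blockvar} and \eqref{eq:sigma} give
\[
 \sum_{B\in\cB}\pi(\varphi_B>1)\le\sum_{B\in\cB}\E_\pi\varphi_B^2
 \le\|\Gamma\bsigma^\pi(f)\|^2\le\frac{K^2}4\|d'\|^2 .
\]
Apply Lemma~\ref{lem:remove} to each block, and \eqref{eq:count} to each of the $M$
families. Since $(2\cdot150+1)/4<76$, we obtain
\begin{equation}\label{eq:sumloss}
 \sum_{B\in\cB}\big(F(d')-F(d'_{T\setminus B})\big)
 \le\frac M2D(\nu\|\pi)+76K^2\|d'\|^2 .
\end{equation}

The function $\lambda\mapsto F(\lambda d')$ is a finite supremum of convex functions
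on $(0,\infty)$. It is therefore locally Lipschitz, and differentiable outside a
countable set. Moreover, $F(e^ud')\ge\psi(\pi,e^uf)$ for all $u$, with equality at
$u=0$. By \eqref{eq:herbst},
\begin{equation}\label{eq:envelope}
 \frac{\mathrm d}{\mathrm du}\Big|_{u=0}e^{-u}F(e^ud')=D(\nu\|\pi)
\end{equation}
whenever the derivative exists.

For $0\le s\le\log\Lambda$, obtain $S(s)$ from $T$ by deleting each block
independently with probability $1-e^{-2s/M}$. Set
\[
 \Phi(s)\deq e^{-s}\,\E F\big(e^sd_{S(s)}\big).
\]
The expectation is a finite sum, so $\Phi$ is Lipschitz. Each surviving block is
deleted at rate $2/M$. Let $D_s$ denote the relative entropy in \eqref{eq:envelope}
for $d'=e^sd_{S(s)}$. For almost every $s$, the product rule and \eqref{eq:sumloss}
give
\begin{align*}
 \Phi'(s)&=e^{-s}\,\E\Big[D_s-\frac2M\sum_{B\in\cB}
 \Big(F\big(e^sd_{S(s)}\big)-F\big(e^sd_{S(s)\setminus B}\big)\Big)\Big]\\
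 &\ge-152K^2e^s\|d\|^2 .
\end{align*}
Integrating over $[0,\log\Lambda]$ proves the lemma.
\end{proof}

To see what this achieves, suppose that the singletons of $T$ form a decorrelated
family. Take $M=1$ and $\Lambda=2$, so that each coordinate survives with probability
$1/4$. If $\max_id_i\le1/2$, the lemma gives $F(d)\le(A/2+304K^2)\|d\|^2$. By
\eqref{eq:drop}, coordinates with $d_i>1/2$ can be removed at a cost of at most
$2\|d\|^2$. Hence $A\le608K^2+4$.

In general, the singletons have to be divided into $O(K)$ families, and thinning them
loses a factor that depends on $K$. We recover this loss by thinning a second time,
after grouping the survivors into small blocks. Part (a) of the next lemma is the
classical paving of a nonnegative matrix \cite{BHKW}. Part (b) adapts to weighted
graphs the idea, used in \cite{CLV}, that a sparse random set breaks into small
components.

\begin{lemma}\label{lem:pave}
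\begin{enumerate}
\item[(a)] For any integer $M\ge300K$, the singletons of $T$ can be partitioned into
$M$ decorrelated families, some possibly empty.
\item[(b)] Let $L\ge1$ be an integer, and put
\[
 \tau=\frac1{600^2L^3K},\qquad\Delta=\frac{K^2}{\tau^2},\qquad
 \theta=\frac1{(e\Delta)^2}.
\]
Let $S$ contain each element of $T$ independently with probability $\theta$. There is
a decorrelated family $\cB(S)$ of subsets of $S$, each of size at most $L$, such that
for every $i\in T$
\[
 \PP\{i\in S,\text{ and no block of }\cB(S)\text{ contains }i\}\le2\theta^{L/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $G$ is symmetric and nonnegative, with $\|G\|\le K$. Adding the Perron
vectors of its irreducible components gives a strictly positive vector $v$ with
$Gv\preceq Kv$. We use the Schur test: a nonnegative matrix $H$ with
$Hv\preceq\alpha v$ and $H^\trn v\preceq\beta v$ satisfies
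$\|H\|\le\sqrt{\alpha\beta}$.

(a) Color $T$ with $M$ colors so as to minimize the sum of $G_{ij}v_iv_j$ over pairs
$i\ne j$ of the same color. Recoloring $i$ cannot decrease this sum. So the sum of
$G_{ij}v_j$ over those $j\ne i$ with the color of $i$ is at most $Kv_i/M$. The Schur
test gives \eqref{eq:decor} for each color class.

(b) Join $i\ne j$ by an edge if $G_{ij}>\tau$. Since $\sum_jG_{ij}^2\le K^2$, all
degrees are at most $\Delta$. Put
\[
 H_{ij}=G_{ij}\1\{i\ne j,\ G_{ij}v_j\le\tau v_i\},\qquad
 Z_i=\frac1{v_i}\sum_{j\in S}H_{ij}v_j .
\]
If $i\ne j$ are not adjacent, then $G_{ij}\le H_{ij}+H_{ji}$, because either
$v_j\le v_i$ or $v_i\le v_j$.

Let $S'$ consist of those $i\in S$ for which $Z_i<L\tau$ and the component of $i$ in
the graph induced on $S$ has at most $L$ vertices. Let $\cB(S)$ be the family of
components of the graph induced on $S'$. Each has at most $L$ vertices.

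By the Schur test, the restriction of $H$ to $S'\times S'$ has norm at most
$\sqrt{L\tau K}$. Vertices in different blocks are not adjacent. So the matrix that
keeps only the entries of $G$ between different blocks has norm at most
$2\sqrt{L\tau K}$. Summing its rows and its columns over blocks increases the norm by
a factor of at most $L$. Since $2L\sqrt{L\tau K}=1/300$, the family $\cB(S)$ is
decorrelated.

It remains to bound $\PP\{i\in S\setminus S'\}$. At most $(e\Delta)^L$ connected sets
of size $L+1$ contain $i$ \cite[Lemma~2.1]{BCKL}. So $i$ lies in a component of $S$
with more than $L$ vertices with probability at most
$(e\Delta\theta)^L=\theta^{L/2}$. Next, $Z_i/\tau$ is a sum of independent variables
in $[0,1]$, and its mean is at most $\theta K/\tau\le\theta\Delta$. The Chernoff bound
gives $\PP\{Z_i\ge L\tau\}\le(e\theta\Delta/L)^L\le\theta^{L/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
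By changing $c$, we may assume that $K$ is an integer. Let $M=300K$ and $L=600K+2$,
take $\theta$ from Lemma~\ref{lem:pave}(b), and put
\[
 \Lambda_1=\theta^{-150K},\qquad\Lambda_2=8\Lambda_1,\qquad
 \Lambda=\Lambda_1\Lambda_2 .
\]
Then $\Lambda_1^{-2/M}=\theta$. Since $\theta\le1/128$, we also have
$2\theta^{L/2}=2\theta\Lambda_1^{-2}\le\Lambda_2^{-2}$.

Suppose first that $\max_id_i\le1/(L\Lambda)$. By Lemma~\ref{lem:pave}(a), we can
apply Lemma~\ref{lem:thin} to the singletons, with parameter $\Lambda_1$. This gives
\[
 F(d)\le\Lambda_1^{-1}\E F(\Lambda_1d_{S_1})+152K^2\Lambda_1\|d\|^2,
\]
where $S_1$ contains each coordinate independently with probability $\theta$.

Given $S_1$, apply Lemma~\ref{lem:thin} to the vector $\Lambda_1d_{S_1}$ and the
single decorrelated family $\cB(S_1)$, with parameter $\Lambda_2$. If
$S_2\subseteq S_1$ is the set of coordinates that survive both steps, then
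\[
 F(d)\le\Lambda^{-1}\E F(\Lambda d_{S_2})+304K^2\Lambda\|d\|^2 .
\]
A coordinate of $S_2$ either lies in no block of $\cB(S_1)$, or lies in a block that
survived the second step. Hence
$\PP\{i\in S_2\}\le2\theta^{L/2}+\Lambda_2^{-2}\le2\Lambda_2^{-2}$ for every $i$. By
the definition of $A$,
\[
 \Lambda^{-1}\E F(\Lambda d_{S_2})\le A\Lambda\,\E\|d_{S_2}\|^2
 \le\frac{2A\Lambda}{\Lambda_2^2}\|d\|^2=\frac A4\|d\|^2 .
\]

For general $d$, we first use \eqref{eq:drop} to remove the coordinates with
$d_i>1/(L\Lambda)$. This costs at most $L\Lambda\|d\|^2$. We conclude that
\[
 A\le\frac A4+(304K^2+L)\Lambda .
\]
Since $A$ is finite, $A\le11(304K^2+L)\,\theta^{-300K}$. Both $L$ and $1/\theta$ are
polynomials in $K$, so $A\le K^{cK}$ for a universal $c$. This proves
\eqref{eq:main}. Applying it to multiples of $f$ and using Markov's inequality gives
\eqref{eq:tail}.
\end{proof}

\section{The thinning method in action}\label{sec:action}

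The definition of a mean-square Wasserstein matrix involves all pinnings and all
functions. We now show that such a matrix can be constructed by looking at two
coordinates at a time.

\subsection{Concentration inequalities from pairwise correlations}

Suppose that every pinning of $\mu$ is connected and that $\|R^\mu\|<1$. Every
pinning $\pi$ satisfies $R^\pi\preceq R^\mu$. Apply Proposition~\ref{prop:cov} to $f$
and $g=\E_\pi[f|X_i]$. By \eqref{eq:sigma},
\[
 \Var_\pi(g)=\Cov_\pi(f,g)\le\sd_\pi(g)\,\big((I-R^\mu)^{-1}\bsigma^\pi(f)\big)_i .
\]
So $(I-R^\mu)^{-1}$ is a mean-square Wasserstein matrix for $\mu$, and
Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:pair}
Let $\mu$ be a probability measure on a product of finite sets, all of whose pinnings
are connected. If $\|R^\mu\|\le r<1$, then \eqref{eq:main} and \eqref{eq:tail} hold
with $K=2/(1-r)$.
\end{corollary}

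In particular, the corollary applies to $n$ coordinates with connected pinnings and
$R^\mu_{ij}\le r/(n-1)$ for all $i\ne j$. This is the trickling-down regime for
partite complexes. There it replaces the exponential tail of \cite{DH}, for functions
with bounded differences, by a Gaussian one.

To compare with Dobrushin's condition, let $\mu$ have full support, so that its
pinnings are connected. Equip each $\sX_i$ with any metric $\rho_i$, and let $C$ be
the Dobrushin matrix of \cite[Sect.~5.1]{KR}. Thus $C_{ij}$ is the least constant such
that changing $x_j$ to $z_j$ moves the conditional law of $X_i$, given the other
coordinates, by at most $C_{ij}\rho_j(x_j,z_j)$ in the $L^1$ Wasserstein distance.

Pin all coordinates but $i$ and $j$. The operator
$g\mapsto\E[\E[g(X_i)|X_j]|X_i]$ multiplies Lipschitz constants by at most
$C_{ij}C_{ji}$. If $\corr(X_i,X_j)>0$, it has a nonconstant eigenfunction with
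eigenvalue $\corr(X_i,X_j)^2$. Therefore
\[
 R^\mu_{ij}\le C^\circ_{ij}\deq\sqrt{C_{ij}C_{ji}} .
\]

\begin{corollary}\label{cor:dob}
Let $\mu$ have full support on a product of finite sets. Suppose that
$\|C^\circ\|\le r<1$ for some choice of the metrics $\rho_i$. Then \eqref{eq:main} and
\eqref{eq:tail} hold with $K=2/(1-r)$, where $\bdelta(f)$ is still defined as in
Section~\ref{sec:prelim}.
\end{corollary}

\begin{remark}
The uniqueness condition of \cite{KR} asks that the spectral radius of $C$ be less
than one. Pairing each closed path with its reversal and using the Cauchy--Schwarz
inequality gives $\tr (C^\circ)^{2k}\le\tr C^{2k}$. Letting $k\to\infty$ shows that
$\|C^\circ\|$ is at most the spectral radius of $C$.

The gap can be arbitrarily large. Take a regular tournament on an odd number $n$ of
vertices, and let $x_i=(u_i,w_i)\in\{0,1\}^2$, with the trivial metric. Let $\mu(x)$
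be proportional to $\prod_i\varepsilon^{w_i}\prod_{i\to j}2^{w_iu_j}$. For each arc
$i\to j$ we have $1/6\le C_{ji}\le1$ and $C_{ij}\le2^n\varepsilon$. So the spectral
radius of $C$ is at least $(n-1)/12$, whereas $\|C^\circ\|\to0$ as
$\varepsilon\to0$.
\end{remark}

\begin{remark}\label{rem:cw}
The threshold $r<1$ in both corollaries is optimal. In the Curie--Weiss model on
$\{-1,1\}^n$ at inverse temperature $\beta<1$, we have $C_{ij}\le\beta/n$, so
$\|R^\mu\|\le\|C^\circ\|\le\beta$. The sum of the spins, divided by $\sqrt n$,
converges in law to a Gaussian with variance $1/(1-\beta)$ \cite{Ellis}. Hence no
dimension-free coefficient of $\|\bdelta(f)\|^2$ in these corollaries can be smaller
than $1/(8(1-r))$.
\end{remark}

\subsection{Concentration inequalities for random flags}

Let $q$ be a prime power, and let $\sX_i$ be the set of $i$-dimensional subspaces of
$\mathbb F_q^{n+1}$, for $1\le i\le n$. Let $\mu$ be the uniform measure on complete
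flags $X_1\subset\dots\subset X_n$. Its pinnings are connected. This is the standard
fact that two complete flags can be joined by changing one subspace at a time,
applied in each quotient between consecutive pinned subspaces.

Given the other coordinates, $X_i$ and $X_j$ are independent if $|i-j|>1$. If
$j=i+1$, they form a uniformly random incident point and line in a projective plane
of order $q$. The incidence matrix $N$ of this plane satisfies
$NN^\trn=qI+\1\1^\trn$, so their maximal correlation is $\sqrt q/(q+1)$. Thus
\[
 \|R^\mu\|\le\frac{2\sqrt q}{q+1}\le\frac{2\sqrt2}3<1,
\]
and Corollary~\ref{cor:pair} applies.

\begin{corollary}
There is a universal constant $c'>0$ such that, for all $n$ and $q$, a uniformly
random complete flag $X$ in $\mathbb F_q^{n+1}$ satisfies
\[
 \PP\big\{|f(X)-\E f(X)|\ge t\big\}\le2\exp\big(-c't^2/\|\bdelta(f)\|^2\big)
\]
for every $f:\sX\to\R$ and every $t>0$.
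\end{corollary}

The Azuma--Hoeffding inequality cannot give this result, in whatever order the
coordinates are revealed. Suppose that $X_i$ comes first. Fix distinct
$W,W'\in\sX_i$, and let $f(x)$ count the indices $j$ with $x_j\subseteq W$ or
$x_j\supseteq W$. Then $\|\bdelta(f)\|\le\sqrt n$, and $f=n$ when $X_i=W$. Given
$X_i=W'$, an index $j<i$ is counted only if $X_1\subseteq W\cap W'$, which has
probability at most $1/2$. The same bound holds for $j>i$ by duality. So the range of
the first martingale difference has length at least $n/2$. For the trivial metrics,
every matrix $\Gamma$ as in \cite{KR} therefore has norm at least $\sqrt n/2$.

Approximate tensorization of entropy fails as well. If $\nu$ is the point mass at a
flag, then
\[
 D(\nu\|\mu)\ge\frac{n(n+1)}2\log q,
\]
while each of the $n$ conditional relative entropies of one coordinate given the
others equals $\log(q+1)$. The tensorization constant is therefore at least
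$(n+1)/4$. So Corollary~\ref{cor:pair} cannot be obtained from a dimension-free
tensorization inequality.

\section{Open questions}\label{sec:open}

Theorem~\ref{thm:main} shows that mean-square information, if it is stable under
pinning, is enough for Gaussian concentration. It leaves the following questions
unanswered.

\begin{itemize}
\item \textbf{The size of the constant.} Can $K^{cK}$ be replaced by a polynomial in
$K$? In Corollary~\ref{cor:pair}, the lower bound of Remark~\ref{rem:cw} has order
$1/(1-r)$, and we know of no larger one. The loss in our proof arises in the first
thinning step.

\item \textbf{The convex distance.} Paulin \cite{Paulin} proved Talagrand's convex
distance inequality under a Dobrushin condition. Does it hold under the hypothesis of
Theorem~\ref{thm:main}? Our argument needs bounds $d_i$ that do not depend on the
configuration.

\item \textbf{Unbounded metrics.} The worst-case theory also gives transportation
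inequalities for unbounded metrics on Polish spaces \cite[Sect.~4]{KR}. Our proof
uses boundedness in \eqref{eq:drop}. Which assumption on the conditional laws could
take its place?
\end{itemize}

\end{document}
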